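# Short Proofs of Perturbation Formulas for the Pseudospectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed and Mengi estimate the $\epsilon$-pseudospectral abscissa from simple eigenvalues and their eigenvectors, with an $O(\epsilon^2)$ error for nonlinear eigenvalue problems and an $O(\epsilon^3)$ error for matrices. We give short proofs of both estimates. The first comes from the positivity of a harmonic function, with an explicit constant even for infinitely many eigenvalues. It assumes that, under perturbations up to a fixed size, the eigenvalues stay simple and isolated and their real parts stay bounded above. To identify the estimated quantity with the abscissa, we also need a rightmost point of the pseudospectrum to share a component with an eigenvalue. This holds for compact pseudospectra, and an example shows that it cannot be omitted from the original statement. The second estimate, for matrices with simple eigenvalues, comes from completing a square. We also shorten the analysis of the nondegenerate fixed points of the accompanying iteration.

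## 1 Introduction

Given $A\in\mathbb C^{n\times n}$ and $\epsilon>0$, the eigenvalues of the matrices $A+\Delta$ with $\|\Delta\|_2\le\epsilon$ form the $\epsilon$-pseudospectrum $\Lambda_\epsilon(A)$. The largest real part among them is the $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(A)$. It is negative precisely when $x'=Ax$ stays asymptotically stable under all these perturbations [15]. It can be computed by the criss-cross algorithm [4], or approached by rank-one iterations [8].

Both notions extend to functions

$$T(\lambda)=t_1(\lambda)T_1+\dots+t_\kappa(\lambda)T_\kappa, \tag{1}$$

where $T_j\in\mathbb C^{n\times n}$ and the $t_j$ are holomorphic on an open set $\mathcal D\subseteq\mathbb C$; see [10, 14]. The main estimate of Ahmed and Mengi [1, Theorem 2.3], stated for simple eigenvalues and small $\epsilon$, reads

$$\alpha_\epsilon(T)=\max_{\mu_0\in\Lambda(T)}\mathcal R(\epsilon;\mu_0)=\max_{\mu_0\in\Lambda(T)}\{\operatorname{Re}\mu_0+\epsilon\,c(\mu_0)\}+O(\epsilon^2). \tag{2}$$

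Here $\mathcal R(\epsilon;\mu_0)$ is the largest real part that the eigenvalue $\mu_0$ can reach, and $c(\mu_0)$ is its condition number. For matrices they refine the error to $O(\epsilon^3)$ [1, Theorem 4.2]. They also characterize the fixed points of a related iteration [1, Theorem 3.3].

The first-order behavior of one fixed eigenvalue is classical [16, 13, 7], as is its connection with the growth of pseudospectra [5, 9, 12]. Those arguments are local, so their remainders depend on the eigenvalue. The derivation in [1] is local too, although (2) allows infinitely many eigenvalues. We treat all eigenvalues and perturbations at once. The distance from a perturbed eigenvalue to a vertical line on its right is a nonnegative harmonic function. By Carathéodory's inequality [6], its linear part approximates it with a small *relative* error, and a relative error survives any infimum.

The $O(\epsilon^3)$ formula is obtained in [1] by expressing the second derivative of an eigenvalue through eigenvector derivatives, and then approximating the maximizing perturbation. Neither step is needed. For a simple eigenvalue with unit eigenvectors satisfying $y^*x>0$, every unit direction within $O(\epsilon)$ of Wilkinson's perturbation $yx^*$ is optimal up to $O(\epsilon^3)$. The reason is quadratic growth, a standard device in parametric optimization [3]. The perturbation $yx^*$ itself has been used to approximate pseudospectra in [8, 11].

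One correction is necessary. The first equality in (2) can fail under the hypotheses of [1], as Example 2.1 shows. We prove it under a condition that, given those hypotheses, is necessary and sufficient. The condition always holds for matrices. The second equality in (2), with maxima read as suprema, and the other two theorems are proved without added hypotheses.

Section 2 contains the proof of (2). Section 3 deals with the fixed points and Section 4 with the refinement for matrices. No result of [1] is used.

## 2 The first-order formula for a nonlinear eigenvalue problem

Fix weights $w_j\ge0$ and put

$$\tau(z)=(w_1t_1(z),\dots,w_\kappa t_\kappa(z))^T,\qquad g(z)=\|\tau(z)\|_2 .$$

As in [1], $g$ is assumed not to vanish on $\mathcal D$. A block row $\Delta=[\Delta T_1\ \cdots\ \Delta T_\kappa]$ perturbs $T$ into

$$T_\Delta(z)=T(z)+\sum_j w_jt_j(z)\Delta T_j=T(z)+\Delta\,(\tau(z)\otimes I).$$

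The spectrum $\Lambda(T)$ is the zero set of $\det T$ in $\mathcal D$, and an eigenvalue is simple if it is a simple zero. We write

$$\Lambda_\epsilon(T)=\bigcup_{\|\Delta\|\le\epsilon}\Lambda(T_\Delta),\qquad \alpha_\epsilon(T)=\sup\operatorname{Re}\Lambda_\epsilon(T),\qquad \alpha(T)=\sup\operatorname{Re}\Lambda(T).$$

The norm of $\Delta$ is the 2-norm, but everything in this section holds verbatim for the Frobenius norm.

### 2.1 The eigenvalue as a function of the perturbation

The following fact is standard, and we include its proof.

**Lemma 2.1.** *Let $\mu_0$ be a simple eigenvalue of $T$ with unit right and left eigenvectors $x,y$. For small $\Delta$, the function $T_\Delta$ has exactly one eigenvalue near $\mu_0$. It is simple and holomorphic in $\Delta$, and its differential at $\Delta=0$ is*

$$\ell_{\mu_0}(\Delta)=-\frac{y^*\Delta\,(\tau(\mu_0)\otimes x)}{y^*T'(\mu_0)x}. \tag{3}$$

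*Proof.* Recall that $d\det X=\operatorname{tr}(\operatorname{adj}X\,dX)$. Since the zero $\mu_0$ is simple, $\operatorname{adj}T(\mu_0)\neq0$. Hence $T(\mu_0)$ has rank $n-1$ and $\operatorname{adj}T(\mu_0)=\gamma xy^*$. The differential of $\det T_\Delta(z)$ at $(z,\Delta)=(\mu_0,0)$ is therefore

$$\gamma\,y^*T'(\mu_0)x\,dz+\gamma\,y^*\,d\Delta\,(\tau(\mu_0)\otimes x),$$

and the coefficient of $dz$ is nonzero. The holomorphic implicit function theorem gives the claim. ∎

Since $\max_{\|\Delta\|\le1}\operatorname{Re}(a^*\Delta b)=\|a\|_2\|b\|_2$, we have

$$\max_{\|\Delta\|\le1}\operatorname{Re}\ell_{\mu_0}(\Delta)=\frac{g(\mu_0)}{|y^*T'(\mu_0)x|}=:c(\mu_0). \tag{4}$$

For a matrix we take $T(\lambda)=\lambda I-A$, with $t_1=\lambda$, $t_2=-1$ and weights $(0,1)$. Dropping the inactive first block of $\Delta$ leaves $T_\Delta=\lambda I-(A+\Delta)$, and (3) becomes $y^*\Delta x/y^*x$.

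### 2.2 A uniform estimate for the abscissa

**Assumption 2.1.** The set $\Lambda(T)$ is nonempty, and $\epsilon_0>0$ has the following properties.

1. Each $\mu_0\in\Lambda(T)$ is the center of an open disk $B(\mu_0)\subseteq\mathcal D$ in which $T_\Delta$ has exactly one eigenvalue $\mu(\Delta;\mu_0)$ whenever $\|\Delta\|\le\epsilon_0$. This eigenvalue is simple.
2. The supremum $M$ of $\operatorname{Re}\mu(\Delta;\mu_0)$ over all such $\mu_0$ and $\Delta$ is finite.

The hypotheses of [1, Theorem 2.3] at $\epsilon=\epsilon_0$ consist of part 1 on a slightly larger ball, and the attainment of both $M$ and $\alpha_{\epsilon_0}(T)$. They thus imply Assumption 2.1. If $\Lambda(T)$ is finite and nonempty and all eigenvalues are simple, Lemma 2.1 shows that every small $\epsilon_0$ qualifies.

Applying Lemma 2.1 to each $T_\Delta$ shows that $\mu(\cdot\,;\mu_0)$ is continuous on the ball $\|\Delta\|\le\epsilon_0$ and holomorphic in its interior. For $0<\epsilon\le\epsilon_0$ define

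$$\mathcal R(\epsilon;\mu_0)=\max_{\|\Delta\|\le1}\operatorname{Re}\mu(\epsilon\Delta;\mu_0),\qquad \mathcal R(\epsilon)=\sup_{\mu_0\in\Lambda(T)}\mathcal R(\epsilon;\mu_0),$$

$$\mathcal F(\epsilon)=\sup_{\mu_0\in\Lambda(T)}\{\operatorname{Re}\mu_0+\epsilon\,c(\mu_0)\}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

**(i)** *For $0<\epsilon\le\epsilon_0/4$,*

$$|\mathcal R(\epsilon)-\mathcal F(\epsilon)|\le 6\,(M-\alpha(T))\,(\epsilon/\epsilon_0)^2 .$$

**(ii)** *For $0<\epsilon\le\epsilon_0$, we have $\alpha_\epsilon(T)=\mathcal R(\epsilon)$ provided that*

> **(C)** *some rightmost point of $\Lambda_\epsilon(T)$ lies in a connected component containing an eigenvalue of $T$.*

*If the supremum defining $\mathcal R(\epsilon)$ is attained, (C) is also necessary.*

*Proof.* (i) Put $\rho=\epsilon/\epsilon_0\le1/4$. Take any $\mu_0\in\Lambda(T)$ and any $\|\Delta\|\le1$, and let $d=M-\operatorname{Re}\mu_0$. The function

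$$\phi(\xi)=\mu(\xi\epsilon_0\Delta;\mu_0)=\mu_0+a_1\xi+a_2\xi^2+\cdots$$

is holomorphic in the unit disk and continuous on its closure, with $M-\operatorname{Re}\phi\ge0$. Computing Fourier coefficients gives Carathéodory's inequality: for $k\ge1$,

$$|a_k|=\frac1\pi\left|\int_0^{2\pi}\big(M-\operatorname{Re}\phi(e^{i\theta})\big)e^{-ik\theta}\,d\theta\right|\le\frac1\pi\int_0^{2\pi}\big(M-\operatorname{Re}\phi(e^{i\theta})\big)\,d\theta=2d .$$

Compare the distance $P=M-\operatorname{Re}\phi(\rho)$ with its linear part $Q=d-\rho\operatorname{Re}a_1$. We have $Q\ge d/2$ and $|P-Q|\le2d\rho^2/(1-\rho)\le3d\rho^2$. Therefore

$$(1-6\rho^2)\,Q\le P\le(1+6\rho^2)\,Q .$$

Now take infima over all pairs $(\mu_0,\Delta)$. By definition $\inf P=M-\mathcal R(\epsilon)$. Since $\rho a_1=\epsilon\,\ell_{\mu_0}(\Delta)$, (4) gives $\inf Q=M-\mathcal F(\epsilon)$. Hence

$$|\mathcal R(\epsilon)-\mathcal F(\epsilon)|\le6\rho^2(M-\mathcal F(\epsilon))\le6\rho^2(M-\alpha(T)).$$

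(ii) By Assumption 2.1,

$$K(\mu_0):=\{\mu(\Delta;\mu_0):\|\Delta\|\le\epsilon\}=\Lambda_\epsilon(T)\cap B(\mu_0). \tag{5}$$

The first description shows that $K(\mu_0)$ is compact and connected, and the second that it is open in $\Lambda_\epsilon(T)$. So it is the component of $\Lambda_\epsilon(T)$ containing $\mu_0$, and $\mathcal R(\epsilon;\mu_0)$ is the largest real part on it. Both assertions follow. ∎

Parts (i) and (ii) are the two equalities in (2). Condition (C) is automatic for matrices and for matrix polynomials with bounded pseudospectrum, by the next lemma. It is a version of a known fact [2, Section 4], and is proved in Appendix A.

**Lemma 2.2.** *Under Assumption 2.1, condition (C) holds for every $\epsilon\le\epsilon_0$ for which $\Lambda_\epsilon(T)$ is compact.*

For small $\epsilon$ it is enough that $\Lambda_{\epsilon_0}(T)\cap\{\operatorname{Re}z\ge a\}$ be compact for some $a<\alpha(T)$. Indeed, as $\epsilon\downarrow0$ the compact sets $\Lambda_\epsilon(T)\cap\{\operatorname{Re}z\ge a\}$ decrease to a set of eigenvalues. They eventually lie in the union of the disks $B(\mu_0)$, and then (5) gives (C).

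**Example 2.1.** The hypotheses of [1] do not imply (C). Take $n=1$, $\mathcal D=\mathbb C\setminus\{1\}$, and

$$t_1=\lambda,\quad t_2=(\lambda-1)^{-1},\quad T_1=1,\quad T_2=0,\quad (w_1,w_2)=(0,1).$$

Then $\Lambda(T)=\{0\}$. The perturbed eigenvalues are the roots $(1\pm\sqrt{1-4\Delta T_2})/2$ that lie in $\mathcal D$. For $|\Delta T_2|<1/4$, exactly one of them lies in the disk $|z|<1/2$, and it is simple. For $0<\epsilon<1/4$ both required suprema are attained, but

$$\mathcal R(\epsilon)<\tfrac12,\qquad \alpha_\epsilon(T)=\tfrac12\big(1+\sqrt{1+4\epsilon}\big)>1 .$$

The rightmost eigenvalue of the perturbed problem emerges from the pole of $t_2$. The proof in [1] assumes that it can be traced back to an eigenvalue of $T$.

## 3 Fixed points of the iteration for the pseudospectral abscissa

This section does not need Assumption 2.1. For $z\in\mathcal D$ let $\sigma=\sigma_{\min}(T(z))$, with unit singular vectors satisfying $T(z)v=\sigma u$ and $T(z)^*u=\sigma v$. Put

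$$\varphi(z)=\sigma/g(z),\qquad W=u\,(\tau(z)\otimes v)^*/g(z).$$

The matrix $W$ has 2-norm and Frobenius norm equal to one, and $W(\tau(z)\otimes I)=g(z)uv^*$. So $T_\Delta(z)v=0$ for $\Delta=-\varphi(z)W$. Conversely, if $T_\Delta(z)p=0$ for a unit vector $p$, then $\sigma\le\|\Delta(\tau(z)\otimes p)\|_2\le\|\Delta\|\,g(z)$. For either norm, this proves the familiar description (compare [14])

$$\Lambda_\epsilon(T)=\{z\in\mathcal D:\varphi(z)\le\epsilon\}. \tag{6}$$

Following [1], set

$$\mathcal S(z)=\frac1{g(z)}\left(u^*T'(z)v-\sigma\,\frac{\tau(z)^*\tau'(z)}{g(z)^2}\right).$$

A point $z$ is *nondegenerate* if $\sigma$ is a simple singular value and $\mathcal S(z)\ne0$. It is an *rbvt point* (right boundary, vertical tangent) if, in addition, it is on the boundary of $\Lambda_\epsilon(T)$ and $\mathcal S(z)$ is real and positive. With $\omega=\mathcal S(z)/|\mathcal S(z)|$, one step of [1, Algorithm 1] sends $z$ to a rightmost eigenvalue $\zeta(z)$ of $T_{-\epsilon\omega W}$.

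**Theorem 3.1.** *Let $z\in\Lambda_\epsilon(T)$ be nondegenerate. If $z$ is fixed by $\zeta$, it is an rbvt point. If $z$ is the only rightmost point of $\Lambda_\epsilon(T)$, it is fixed by $\zeta$.*

*Proof.* In the bases of singular vectors, $T_{-\epsilon\omega W}(z)=T(z)-\epsilon\omega g(z)uv^*$ is diagonal. One diagonal entry is $\sigma-\epsilon\omega g(z)$, and the others are positive. Hence

$$z\in\Lambda(T_{-\epsilon\omega W})\iff\varphi(z)=\epsilon\ \text{ and }\ \omega=1. \tag{7}$$

If $\varphi(z)=\epsilon$, then $\sigma>0$. Applying (3) to the simple eigenvalue $\sigma^2$ of $T(z)^*T(z)$ shows that $\sigma$ has differential $h\mapsto\operatorname{Re}(h\,u^*T'(z)v)$. The quotient rule then gives

$$\varphi(z+h)=\epsilon+\operatorname{Re}(\mathcal S(z)h)+o(|h|). \tag{8}$$

By (6) and (8) such a point is on the boundary, so (7) proves the first assertion.

If $z$ is rightmost, then $\varphi(z)=\epsilon$ by continuity. Were $\omega\ne1$, the direction $h=1-\bar\omega$ would satisfy $\operatorname{Re}h>0$ and $\operatorname{Re}(\omega h)<0$. By (8), a short step along $h$ would move to the right within $\Lambda_\epsilon(T)$. So $\omega=1$, and $z\in\Lambda(T_{-\epsilon\omega W})$ by (7). This spectrum is contained in $\Lambda_\epsilon(T)$, so the uniqueness of the rightmost point gives $\zeta(z)=z$. ∎

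## 4 The second-order formula for a matrix

Let all eigenvalues of $A$ be simple. We use the Frobenius norm and the inner product $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$, and take $\epsilon_0$ as in Assumption 2.1 for this norm. By (6), the change of norm leaves $\Lambda_\epsilon(A)$ unchanged.

For an eigenvalue $\mu_0$, choose unit right and left eigenvectors $x,y$ with $s=y^*x>0$. Put

$$E=yx^*,\qquad f(\Delta)=\operatorname{Re}\mu(\Delta;\mu_0).$$

### 4.1 Nearly optimal directions

**Lemma 4.1.** *If $\|\Delta_\epsilon\|_F=1$ and $\Delta_\epsilon=E+O(\epsilon)$, then $\mathcal R(\epsilon;\mu_0)=f(\epsilon\Delta_\epsilon)+O(\epsilon^3)$.*

*Proof.* By (3) and Taylor's theorem there is a real quadratic form $q$ such that, uniformly for $\|\Delta\|_F\le1$,

$$f(\epsilon\Delta)-f(\epsilon E)=\frac\epsilon s\big(\operatorname{Re}\langle E,\Delta\rangle-1\big)+\epsilon^2\big(q(\Delta)-q(E)\big)+O(\epsilon^3). \tag{9}$$

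Write $\delta=\|\Delta-E\|_F$, and let $L$ be a Lipschitz constant of $q$ on the unit ball. Expanding $\delta^2$ shows that $\operatorname{Re}\langle E,\Delta\rangle-1\le-\delta^2/2$, with equality when $\|\Delta\|_F=1$. The first two terms on the right of (9) therefore add up to at most

$$-\frac{\epsilon\delta^2}{2s}+L\epsilon^2\delta\le\frac{sL^2}{2}\,\epsilon^3 .$$

Thus $f(\epsilon E)\le\mathcal R(\epsilon;\mu_0)\le f(\epsilon E)+O(\epsilon^3)$. For $\Delta=\Delta_\epsilon$ we have $\delta=O(\epsilon)$, so every term on the right of (9) is $O(\epsilon^3)$. ∎

### 4.2 The approximation formulas

The direction used in [1] is defined as follows. For small real $\eta$, let $x(\eta),y(\eta)$ be real-analytic unit right and left eigenvectors of $A+\eta E$ for $\mu(\eta E;\mu_0)$, with $x(0)=x$, $y(0)=y$ and $y(\eta)^*x(\eta)>0$. Such vectors arise by normalizing a column and a row of the adjugate in Lemma 2.1. For a step $0<h=O(\epsilon)$, let

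$$\tilde x=\frac{x(h)-x}{h},\qquad \tilde y=\frac{y(h)-y}{h},$$

$$G=yx^*+\frac\epsilon2\left(\tilde yx^*+y\tilde x^*-\frac{\tilde y^*x+y^*\tilde x}{s}\,yx^*\right),\qquad \tilde\Delta=\frac G{\|G\|_F}.$$

All of $s$, $E$, $G$ and $\tilde\Delta$ depend on $\mu_0$.

**Theorem 4.1.** *Let the eigenvalues of $A$ be simple, and let $\epsilon_0$ be as above. Then $\alpha_\epsilon(A)=\max_{\mu_0}\mathcal R(\epsilon;\mu_0)$ for $0<\epsilon\le\epsilon_0$. As $\epsilon\to0$,*

$$\begin{aligned}
\alpha_\epsilon(A)&=\max_{\mu_0}\ \operatorname{Re}\mu(\epsilon\tilde\Delta;\mu_0)+O(\epsilon^3)\\
&=\max_{\mu_0}\ \alpha(A+\epsilon\tilde\Delta)+O(\epsilon^3)\\
&=\max_{\mu_0}\Big\{\operatorname{Re}\mu_0+\frac\epsilon s\operatorname{Re}\langle G,\tilde\Delta\rangle\Big\}+O(\epsilon^3).
\end{aligned}$$

*The first two lines also hold with $E$ in place of $\tilde\Delta$.*

*Proof.* The exact equality follows from Theorem 2.1(ii) and Lemma 2.2. The difference quotients $\tilde x,\tilde y$ are bounded, so $\tilde\Delta=E+O(\epsilon)$. There are finitely many eigenvalues, so Lemma 4.1 gives the first line. The second then follows from

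$$f(\epsilon\tilde\Delta)\le\alpha(A+\epsilon\tilde\Delta)\le\alpha_\epsilon(A).$$

Both arguments apply equally to $E$.

The third line is a Taylor expansion of $\psi(\eta)=f(\eta E)$. Applied at $A+\eta E$, formula (3) gives

$$\psi'(\eta)=\operatorname{Re}\langle N(\eta),E\rangle,\qquad N(\eta)=\frac{y(\eta)x(\eta)^*}{y(\eta)^*x(\eta)} .$$

Since $\tilde x=x'(0)+O(\epsilon)$ and $\tilde y=y'(0)+O(\epsilon)$, the quotient rule shows that $G/s=N(0)+\frac\epsilon2N'(0)+O(\epsilon^2)$. Hence

$$\operatorname{Re}\mu_0+\frac\epsilon s\operatorname{Re}\langle G,E\rangle=\psi(0)+\epsilon\psi'(0)+\frac{\epsilon^2}2\psi''(0)+O(\epsilon^3)=f(\epsilon E)+O(\epsilon^3).$$

On the left we may replace $E$ by $\tilde\Delta$, because

$$\operatorname{Re}\langle G,\tilde\Delta-E\rangle=\tfrac12\|G\|_F\,\|\tilde\Delta-E\|_F^2=O(\epsilon^2).$$

On the right, $f(\epsilon E)=\mathcal R(\epsilon;\mu_0)+O(\epsilon^3)$ by Lemma 4.1. Maximizing over $\mu_0$ completes the proof. ∎

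## 5 Concluding remarks

Under Assumption 2.1, the first-order formula needs only the differential of a simple eigenvalue and one inequality for nonnegative harmonic functions. No lower bound on eigenvalue gaps and no bound on higher derivatives of $T$ has to be supplied. Condition (C) determines whether the quantity estimated is the pseudospectral abscissa.

For a matrix with simple eigenvalues, the $O(\epsilon^3)$ accuracy comes from the curvature of the unit sphere. In particular, $\max_{\mu_0}\alpha(A+\epsilon yx^*)$ already has this order of accuracy, without the additional eigenvector computations that $\tilde\Delta$ requires.

## Appendix A. Proof of Lemma 2.2

The eigenvalues of $T$ form a closed discrete subset of the compact set $\Lambda_\epsilon(T)$, so there are finitely many. By (5), the set

$$K'=\Lambda_\epsilon(T)\setminus\bigcup_{\mu_0}K(\mu_0)$$

is compact and open in $\Lambda_\epsilon(T)$. It suffices to show that it is empty.

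Otherwise, by compactness, there is a $\Delta$ of least norm for which $T_\Delta$ has an eigenvalue $z\in K'$, and $0<\|\Delta\|\le\epsilon$. The zero $z$ of $\det T_\Delta$ is isolated, since a compact subset of $\mathcal D$ cannot contain a whole component of $\mathcal D$. By Hurwitz's theorem, $T_{\theta\Delta}$ has eigenvalues tending to $z$ as $\theta\uparrow1$. They belong to $\Lambda_\epsilon(T)$, and so eventually to $K'$. This contradicts the minimality of $\|\Delta\|$. ∎
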